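# Gradient Descent Is an Exact Posterior Sampler Only for Gaussian and Student's $t$ Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model with a Gaussian prior, gradient descent started from a prior draw ends at a posterior draw. Scale mixtures of Neural Network Gaussian Processes (NNGPs) lose this property, because training leaves the scale at its prior. We determine which models have the property. We first show that dividing the output of a network by one trainable scalar restores it for Student's $t$ processes. Our main theorem is the converse. It applies to any network that is analytic in its parameters, with any smooth positive prior and any analytic preconditioner, under three regularity conditions and for inputs of dimension at least two. Suppose that gradient flow samples the posterior on all data sets with at most two distinct inputs. Then, up to a monotone transformation of the output at each input, the prior is a Gaussian process or a Student's $t$ process, and the tangent kernel has an explicit form. If the readout is linear, no transformation is needed. Among such models, inverse gamma is therefore the only non-constant scale prior that gradient descent can sample, and no exact sampler can learn features.

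## 1 Introduction

An ensemble of networks, each trained by gradient descent from a random initialization, is often treated as a sample from a Bayesian posterior. This is exactly right for a linear model with an isotropic Gaussian prior (Matthews et al., 2017). It is therefore right for a wide network whose readout layer alone is trained (J. Lee et al., 2019).

H. Lee, Yun, Yang and J. Lee (2022) went beyond Gaussian processes by placing a prior on the variance of the readout weights. They obtained scale mixtures of NNGPs, including Student's $t$ processes. They also observed that the link with Bayesian inference breaks: the trained network is mixed over the *prior* of the variance instead of its posterior.

Our goal is to decide whether this failure can be repaired, and for which priors. We allow any change of architecture, parameterization, prior and preconditioner, provided that it does not depend on the data.

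For the inverse-gamma prior there is a simple repair. We *divide* the output by a scalar $\tau$ and train $\tau$ together with the weights. A conservation law of gradient flow then performs the conjugate Bayes update. With frozen hidden layers the result is an exact posterior draw at every width. We also prove an infinite-width version in which all layers are trained.

Our main theorem says that there is no further example. Under regularity conditions, exactness forces the prior to be a Gaussian or Student's $t$ process, up to a pointwise monotone transformation. We assume neither a scale mixture, nor a large width, nor a tangent kernel that stays constant in training. The theorem concerns the posterior over parameters. We complement it with the same dichotomy for infinite-width limits in the kernel regime, where only the predictions need to have the posterior law.

### 1.1 Related Works

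**Posterior sampling by optimization.** The result of Matthews et al. (2017) has versions for noisy labels (Osband et al., 2018), wide networks with all layers trained (He et al., 2020), and random network distillation (Zanger et al., 2026). All of these sample Gaussian posteriors in linear or linearized models. Mingard et al. (2021) compare trained networks with posteriors empirically. Caporali et al. (2025) prove that posteriors of wide Bayesian networks approach Student's $t$ processes, without analyzing training. We know of no earlier classification of the models for which training is exact.

**Exact conditioning maps.** Le Provost et al. (2023) derive the closed-form map from prior draws to posterior draws of a multivariate $t$ distribution, which is (3) below. Our contribution is that ordinary gradient flow computes it. Conservation laws that come from rescaling symmetries are well known (Du et al., 2018). Jorgensen and Marzouk (2025) characterize exactness of affine conditioning maps for one fixed observed variable. Here the maps are nonlinear, and one model must work for all inputs.

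**Characterizations of Student's $t$.** Shah et al. (2014) single out Student's $t$ among elliptical processes. Stöber et al. (2013) single it out among Gaussian scale mixtures by a property of conditional copulas. Both start from ellipticity, which we have to derive. Our kernel-regime theorem is related to characterizations of elliptical processes by conditional moments (Vershik, 1964; Hardin, 1982; Szabłowski, 1989). The main proof borrows ideas from singular perturbation theory (Tikhonov, 1952), from the theory of functions whose Hessian is a multiple of the metric (Tashiro, 1965), and from Stein's identities. We prove the versions that we need.

## 2 Preliminaries

### 2.1 Models, Gradient Flow and Exactness

The input space $\mathcal X$ is a connected metric space with at least three points that stays connected when any one point is removed. The main example is $\mathbb R^I$ with $I\ge2$. A *model* consists of:

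- a connected open set $M\subseteq\mathbb R^P$ and a prior $\pi$ with a smooth positive density on $M$;
- real-analytic outputs $f_x:M\to\mathbb R$ for $x\in\mathcal X$, with $\partial_\theta f_x(\theta)$ continuous in $x$ for each $\theta$;
- a real-analytic, symmetric, positive-definite preconditioner $A(\theta)$.

Write $\nabla=A\partial_\theta$ for the gradient in the Riemannian metric $g=A^{-1}$. The *tangent kernel* is $\Theta(x,x')=g(\nabla f_x,\nabla f_{x'})$. It is a function of $\theta$.

A data set consists of distinct inputs $X=(x_1,\dots,x_K)$, labels $y\in\mathbb R^K$, and positive integers $w_k$ that count how often each example occurs. Labels are noise-free, so the posterior is $\pi_y=\pi(\,\cdot\mid f_X=y)$. Training is gradient flow on the squared loss:
$$\dot\theta=-\sum_{k=1}^K w_k\,(f_{x_k}(\theta)-y_k)\,\nabla f_{x_k}(\theta),\qquad \theta(0)\sim\pi. \tag{1}$$

**Definition 2.1.** A model is *exact on $K$ inputs* if, for all $X$ of length at most $K$, all $w$, and almost every $y$ under the law of $f_X$, the flow (1) converges almost surely to a point of $M$ whose law is $\pi_y$.

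Let $M_X$ be the set where the matrix $\Theta_{XX}$ is invertible. For $X=(x_1,x_2)$, let $Y_1,Y_2$ be the vector fields on $M_X$ that lie in the span of $\nabla f_{x_1},\nabla f_{x_2}$ and satisfy $Y_if_{x_j}=\delta_{ij}$. Thus $Y_2$ is the cheapest way to raise the second prediction at unit speed while keeping the first fixed.

**Definition 2.2.** A model is *regular* if the following hold for all distinct inputs.

- **(R1)** For $X=(x_1,x_2,x_3)$, we have $f_X(M_X)=\mathbb R^3$.
- **(R2)** For almost every starting point, the integral curve of $Y_2$ exists for all real times.
- **(R3)** $\mathbb E_\pi\big[|\Theta(x_1,x_2)|/\Theta(x_1,x_1)\big]<\infty$.

The first condition says that the model can fit three points. The second says that training can move one prediction to any value while holding another fixed. Section 4 verifies all three for a family of deep networks.

### 2.2 Student's $t$ Processes

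For a positive-semidefinite kernel $\kappa$ and $\nu>0$, let $\mathrm{TP}(\nu,\kappa)$ be the law of $z/\sqrt{\chi^2_\nu/\nu}$, where $z$ is an independent centered Gaussian process with covariance $\kappa$. Its marginals are multivariate $t$ distributions $\mathrm{MVT}(\nu,0,\kappa_{XX})$. We write $\mathrm{TP}(\infty,\kappa)$ for the Gaussian process itself and set $1/\infty=0$.

Let $u\sim\mathrm{TP}(\nu,\kappa)$. Subscripts tr and te denote training and test inputs. Assume that $\kappa_{\rm tr,tr}$ is invertible and put $Q(y)=y^\top\kappa_{\rm tr,tr}^{-1}y$. The usual conditioning formula (Shah et al., 2014) says that
$$\mathcal R(u)=\frac{u_{\rm te}-\kappa_{\rm te,tr}\kappa_{\rm tr,tr}^{-1}u_{\rm tr}}{\sqrt{1+Q(u_{\rm tr})/\nu}} \tag{2}$$
is independent of $u_{\rm tr}$. It is a centered $t$ vector with $\nu+K$ degrees of freedom, whose scale matrix is $(1+K/\nu)^{-1}$ times the Schur complement of $\kappa_{\rm tr,tr}$. Consequently,
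$$\kappa_{\rm te,tr}\kappa_{\rm tr,tr}^{-1}y+\sqrt{1+Q(y)/\nu}\;\mathcal R(u) \tag{3}$$
is a draw from the posterior given $u_{\rm tr}=y$.

## 3 Results

All proofs are in Appendix A. We begin with the construction. Let $\varphi(x)\in\mathbb R^n$ be the last hidden layer of any frozen network. For $a,b>0$, define
$$f(x;v,\tau)=\frac{\sqrt{2b}}{\tau}\,v^\top\varphi(x),\qquad v\sim\mathcal N(0,I_n),\quad \tau^2\sim\chi^2_{2a}, \tag{4}$$
where $\tau>0$ is independent of $v$. The effective readout weights $\sqrt{2b}\,v/\tau$ have the random variance $\sigma_v^2=2b/\tau^2\sim\mathrm{InvGamma}(a,b)$. This is the prior of H. Lee et al. (2022) in a different parameterization.

**Theorem 3.1 (Exactness at Every Width).** *Assume that the Gram matrix $\overline{\mathcal K}=(\varphi(x_j)^\top\varphi(x_k))_{j,k\le K}$ is invertible. Train $(v,\tau)$ by (1) with $A=I$. For every $y$, the flow converges exponentially fast and its limit has the posterior law. In particular, the trained variance has the law*
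$$\sigma_v^2\sim\mathrm{InvGamma}\Big(a+\frac K2,\ b+\frac12\,y^\top\overline{\mathcal K}^{-1}y\Big).$$

Gaussian label noise of variance $\delta\sigma_v^2$ is also covered: append $\sqrt\delta$ times the $k$-th standard basis vector to the features of the $k$-th example.

Next we let hidden layers train. Let $z_n(x;\vartheta)$ be networks that are $C^2$ in $\vartheta$, with a random initialization $\vartheta_0$ independent of $\tau$. Write $\bar\Theta_n(\vartheta)$ for their Euclidean tangent kernel matrix on $K$ training and $L$ test inputs.

**Theorem 3.2 (Posterior Convergence under General Training).** *Suppose that there is a deterministic matrix $\bar\Theta$, with $\bar\Theta_{\rm tr,tr}$ invertible, such that as $n\to\infty$:*

1. *the initial outputs of $z_n$ converge in distribution to $\mathcal N(0,\bar\Theta)$;*
2. *for every $R$, $\sup_{\|\vartheta-\vartheta_0\|\le R}\|\bar\Theta_n(\vartheta)-\bar\Theta\|\to0$ in probability.*

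*Train $(\vartheta,\tau)$ in $f=\sqrt{2b}\,z_n/\tau$ with $A=I$, starting from $\tau^2\sim\chi^2_{2a}$. Then the flow converges with probability tending to one. The trained test outputs converge in distribution to the Student's $t$ posterior*
$$\mathrm{MVT}\Big(2a+K,\ \bar\Theta_{\rm te,tr}\bar\Theta_{\rm tr,tr}^{-1}y,\ \frac{2b+y^\top\bar\Theta_{\rm tr,tr}^{-1}y}{2a+K}\big(\bar\Theta_{\rm te,te}-\bar\Theta_{\rm te,tr}\bar\Theta_{\rm tr,tr}^{-1}\bar\Theta_{\rm tr,te}\big)\Big).$$

For any tensor-program architecture with controlled nonlinearities, the normalized feature Gram matrix converges almost surely to the NNGP kernel (Yang, 2019). Both numbered assumptions then hold for readout training.

For smooth multi-layer perceptrons with all layers trained, the second assumption is the usual stability of the Neural Tangent Kernel (J. Lee et al., 2019; Liu et al., 2020). The first can be arranged by adding a frozen random function, following He et al. (2020). For instance, subtract the initial function and add $\partial_\vartheta z_n(x;\vartheta_0)^\top\tilde\vartheta$ for an independent standard Gaussian $\tilde\vartheta$.

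We now come to the main result.

**Theorem 3.3 (Classification).** *Let a regular model be exact on two inputs. Then there are $\nu\in(0,\infty]$, a positive-semidefinite kernel $\kappa$, and increasing analytic diffeomorphisms $\psi_x:\mathbb R\to\mathbb R$ such that $u_x=\psi_x(f_x)$ has the following properties.*

1. *Under the prior, $u\sim\mathrm{TP}(\nu,\kappa)$.*
2. *For a function $\lambda:M\to[0,\infty)$ that is positive almost everywhere,*
$$g(\nabla u_x,\nabla u_{x'})=\lambda(\theta)\Big(\kappa(x,x')+\frac{u_xu_{x'}}{\nu}\Big). \tag{5}$$
3. *For every $\theta$, the function $x\mapsto u_x(\theta)$ lies in the fixed space $\mathrm{span}\{\kappa(\cdot,x'):x'\in\mathcal X\}$, whose dimension is at most $P$.*

The factor $\lambda$ only changes the speed of training. Up to this change of time and the maps $\psi_x$, the prior and the tangent kernel are those of a Gaussian linear model or of (4). In this sense an exact sampler cannot learn features.

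Say that a model has a *scalable readout* if its class of functions is closed under multiplication by every $s\in(0,1)$. Every network with an unconstrained linear last layer has one.

**Corollary 3.4 (Linear Readouts).** *If the model in Theorem 3.3 has a scalable readout, then every $\psi_x$ is affine. Thus $f$ itself is a Gaussian or Student's $t$ process. If $f$ is a scale mixture of a centered Gaussian process, the prior on its variance is inverse gamma or a point mass.*

**Corollary 3.5 (Two Inputs Suffice).** *For the model in Theorem 3.3, take any data set with $\kappa_{XX}$ invertible on which (1) converges almost surely to an interpolating parameter. Then the trained function has the posterior law.*

Our last result concerns infinite-width limits in the kernel regime. There, a possibly random kernel $\Theta$ stays constant in training, and the initial function $f$ is trained to
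$$f(x)+\Theta_{xX}\Theta_{XX}^{-1}(y-f_X). \tag{6}$$

**Theorem 3.6 (Classification in the Kernel Regime).** *Let $f$ be a mean-square continuous process on $\mathbb R^I$, $I\ge2$, with finite variances and a mean-square derivative $\partial f$ in the first coordinate. Let $\Theta$ be a random kernel with arbitrary dependence on $f$. For every tuple $X$ of distinct inputs, assume that $\Theta_{XX}$ is almost surely invertible and that $(f_X,\partial f(x_1))$ has an invertible covariance matrix.*

*Suppose that (6) has the law of $f(x)$ given $f_X=y$, for all $X$, all $x$, and almost every $y$ under the law of $f_X$. Then $f$ is a Gaussian or Student's $t$ process. If $\Theta$ is a random multiple of a deterministic kernel, then $f$ is Gaussian.*

**Remark 3.7 (Underlying Principles).** The proof of Theorem 3.3 rests on two ideas. First, exactness on one input and on two inputs are compatible only if the tangent kernel is, up to a scalar, a function of the current predictions. Second, continuity in the input forces each level set of a prediction to curve equally in all directions that affect the function. This leaves the geometries of constant curvature. Flat geometry gives Gaussian processes, hyperbolic geometry gives Student's $t$ processes, and (R1) excludes spherical geometry. The parameter space of (4) is the upper half-space model of hyperbolic space. Its metric is a scalar multiple of the Euclidean one, which is why no preconditioner is needed.

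## 4 Examples

**Both alternatives occur.** Let $\varphi$ be continuous, with the feature vectors of any three distinct inputs linearly independent. The standard Gaussian linear model on these features is exact, and it is regular because its tangent kernel is constant.

The model (4) is exact by Theorem 3.1, and it satisfies (R1). It satisfies (R2) because the quantities conserved in the proof of Theorem 3.1 are also conserved along $Y_2$, and they determine $(v,\tau)$ as a smooth function of $f_X\in\mathbb R^2$. Its tangent kernel is (5) with $u=f$, $\nu=2a$ and $\kappa(x,x')=(b/a)\varphi(x)^\top\varphi(x')$. Substituting (2) with one training input bounds the ratio in (R3) by a multiple of $1+|\mathcal R|$. This is integrable, since $\mathcal R$ has $\nu+1>1$ degrees of freedom.

**Deep networks.** Take a tanh or erf perceptron with biases, of any width and with at least one hidden layer. Give it a linear readout and a trainable affine skip connection from the input. Let the prior have moments of all orders, and let the eigenvalues of $A$ lie in a fixed interval $[a_0,a_1]$ with $a_0>0$.

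Then $\Theta(x,x')-a_0(1+x^\top x')$ is a positive-semidefinite kernel. So $Y_2$ is bounded, which gives (R2). The gradients grow polynomially in $\theta$, which gives (R3). The skip connection fits any three non-collinear inputs, and adding a hidden unit close to a step function handles collinear ones. This gives (R1).

These networks approximate step functions at arbitrary locations, so they span an infinite-dimensional space. By Theorem 3.3 and Corollary 3.4, no such prior and preconditioner make them exact.

**Connectedness is needed.** Put independent copies of (4) on two disjoint input spaces. The resulting model is exact on two inputs. It is not a transformed Gaussian or Student's $t$ process.

## 5 Conclusion

We have classified the regular models whose gradient flow samples the posterior. They are Gaussian processes and Student's $t$ processes, and the latter need only one additional trainable parameter. The main theorem concerns exact sampling of parameters from noise-free data that may contain repeated examples. It does not cover trained ReLU layers or approximate sampling. Outside the kernel regime, we also leave open which models get the predictions right without getting the parameters right.

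## References

- F. Caporali, S. Favaro, D. Trevisan. Student-$t$ processes as infinite-width limits of posterior Bayesian neural networks. arXiv:2502.04247, 2025.
- S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- C. D. Hardin. On the linearity of regression. Z. Wahrscheinlichkeitstheorie verw. Gebiete, 1982.
- B. He, B. Lakshminarayanan, Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. NeurIPS, 2020.
- F. Jorgensen, Y. Marzouk. Exact affine conditioning beyond Gaussians: a unique characterization of the ensemble Kalman update. arXiv:2510.00158, 2025.
- M. Le Provost, R. Baptista, J. Eldredge, Y. Marzouk. An adaptive ensemble filter for heavy-tailed distributions: tuning-free inflation and localization. arXiv:2310.08741, 2023.
- H. Lee, E. Yun, H. Yang, J. Lee. Scale mixtures of neural network Gaussian processes. ICLR, 2022. arXiv:2107.01408.
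- J. Lee, L. Xiao, S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein, J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.
- C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
- A. Matthews, J. Hron, R. Turner, Z. Ghahramani. Sample-then-optimize posterior sampling for Bayesian linear models. NeurIPS Workshop on Advances in Approximate Bayesian Inference, 2017.
- C. Mingard, G. Valle-Pérez, J. Skalse, A. Louis. Is SGD a Bayesian sampler? Well, almost. JMLR, 2021.
- I. Osband, J. Aslanides, A. Cassirer. Randomized prior functions for deep reinforcement learning. NeurIPS, 2018.
- A. Shah, A. G. Wilson, Z. Ghahramani. Student-$t$ processes as alternatives to Gaussian processes. AISTATS, 2014.
- J. Stöber, H. Joe, C. Czado. Simplified pair copula constructions: limitations and extensions. J. Multivariate Analysis, 2013.
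- P. Szabłowski. Can the first two conditional moments identify a mean square differentiable process? Computers & Mathematics with Applications, 1989.
- Y. Tashiro. Complete Riemannian manifolds and some vector fields. Trans. AMS, 1965.
- A. N. Tikhonov. Systems of differential equations containing small parameters in the derivatives. Mat. Sbornik, 1952.
- A. M. Vershik. Some characteristic properties of Gaussian stochastic processes. Theory Probab. Appl., 1964.
- G. Yang. Tensor programs I: wide feedforward or recurrent neural networks of any architecture are Gaussian processes. NeurIPS, 2019.
- M. Zanger, Y. Wu, P. Van der Vaart, W. Böhmer, M. Spaan. On the equivalence of random network distillation, deep ensembles, and Bayesian inference. arXiv:2602.19964, 2026.

## A Proofs

### A.1 Two Lemmas

**Lemma A.1.** *If a curve satisfies $\dot u=(\kappa+uu^\top/\nu)_{\cdot,\rm tr}\,r(t)$ for some $r(t)\in\mathbb R^K$, then $\mathcal R(u)$ is constant along it.*

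*Proof.* Put $s=u_{\rm tr}^\top r/\nu$. The derivative of the numerator of (2) is $s$ times the numerator. The derivative of $1+Q(u_{\rm tr})/\nu$ is $2s(1+Q(u_{\rm tr})/\nu)$. ∎

For $\alpha>c\ge0$, let $p_{\alpha,c}$ be the density with logarithmic derivative $-\alpha w/(1+cw^2)$. For $c=0$ it is $\mathcal N(0,1/\alpha)$. For $c>0$ it is a centered $t$ density with $\nu=\alpha/c-1$ and squared scale $1/(c\nu)$.

**Lemma A.2.** *Let $s\ge0$, and suppose that*
$$\mathbb E[(s+cW^2)\zeta'(W)]=(\alpha-2c)\,\mathbb E[W\zeta(W)]\quad\text{for all }\zeta\in C_c^\infty(\mathbb R).$$
*Then $W$ has the law of $\sqrt s\,W_0$, where $W_0\sim p_{\alpha,c}$.*

*Proof.* The law $\mu$ of $W$ satisfies $((s+cw^2)\mu)'=-(\alpha-2c)w\mu$ in the sense of distributions. On an interval where $s+cw^2>0$, it therefore vanishes or has a density with logarithmic derivative $-\alpha w/(s+cw^2)$. This settles the case $s>0$.

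If $s=0<c$, the density on each half-line is a multiple of $|w|^{-\alpha/c}$. This is not integrable at zero, so $\mu=\delta_0$. If $s=c=0$, the equation reads $w\mu=0$. ∎

### A.2 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Let $\Phi$ have rows $\varphi(x_k)^\top$, let $\Pi$ be the orthogonal projection onto its row space, and put $r_k=w_k(f_{x_k}-y_k)$. The flow is
$$\dot v=-\sqrt{2b}\,\Phi^\top r/\tau,\qquad \dot\tau=f_X^\top r/\tau.$$
Hence it conserves $(I-\Pi)v$ and
$$E=\tau^2+\|\Pi v\|^2=\tau^2\big(1+f_X^\top\overline{\mathcal K}^{-1}f_X/(2b)\big).$$
The loss decreases, so $f_X$ is bounded. Thus $\tau$ stays in a compact subset of $(0,\infty)$ and the flow exists for all times. Since $\dot f_X=-\tau^{-2}(2b\overline{\mathcal K}+f_Xf_X^\top)r$ and $\tau^2\le E$, the loss decays exponentially. In the limit,
$$\sigma_v^2=\frac{2b+y^\top\overline{\mathcal K}^{-1}y}{E},\qquad \sigma_vv=\Phi^\top\overline{\mathcal K}^{-1}y+\sigma_v(I-\Pi)v(0).$$
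At initialization, $E\sim\chi^2_{2a+K}$, and $E$ is independent of $(I-\Pi)v(0)\sim\mathcal N(0,I-\Pi)$. The last display is therefore a draw from the normal–inverse-gamma posterior. ∎

*Proof of Theorem 3.2.* Put $\nu=2a$ and $\kappa=(b/a)\bar\Theta$. The vector $f(0)$ of initial outputs converges in distribution to $\mathrm{MVT}(\nu,0,\kappa)$. By tightness, it suffices to work on the event that $\|f(0)\|$ and $|\log\tau(0)|$ are at most a fixed constant.

Change time by $ds=dt/\tau^2$, and let $J$ be the Jacobian of $z_n$ on the training inputs. With $r$ as above,
$$\frac{df}{ds}=-(2b\bar\Theta_n+ff^\top)_{\cdot,\rm tr}\,r,\qquad \frac{d\log\tau}{ds}=f_{\rm tr}^\top r,\qquad \frac{d\vartheta}{ds}=-\sqrt{2b}\,\tau J^\top r.$$
As long as $\|\bar\Theta_n-\bar\Theta\|$ is at most half the least eigenvalue of $\bar\Theta_{\rm tr,tr}$, we have $\|r\|\le C_0e^{-c_0s}$. It follows that $\log\tau$ is bounded, that $f$ is bounded by Grönwall's inequality, and that the path of $\vartheta$ has length at most some $R$. None of these bounds depends on $n$.

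Apply the second assumption with radius $R+1$. With probability tending to one, the bounds hold for all $s$ and the flow converges with $f_{\rm tr}=y$. Moreover $\|\bar\Theta_n-\bar\Theta\|\le\delta_n$ throughout, where $\delta_n\to0$ in probability. Since $2b\bar\Theta=\nu\kappa$, the computation in Lemma A.1 gives $\|d\mathcal R(f)/ds\|=O(\delta_ne^{-c_0s})$. So the trained test output differs by $O(\delta_n)$ from (3) evaluated at $f(0)$. The continuous mapping theorem finishes the proof. ∎

### A.3 Proof of Theorem 3.3

Subscripts $1,2,3$ refer to distinct inputs. By (R1) and analyticity, for at most three inputs the set $M_X$ is open, dense and of full measure, and the law of $f_X$ is equivalent to Lebesgue measure. We use the following observation twice.

**(∗)** If an analytic function on $M_{12}$ agrees almost everywhere with a measurable function of $(f_1,f_2)$, then it agrees on all of $M_{12}$ with an analytic function of $(f_1,f_2)$ defined on $\mathbb R^2$.

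Indeed, in local coordinates $(f_1,f_2,\xi)$, continuity shows that the function does not depend on $\xi$. The resulting local functions agree on overlaps, and their domains cover $\mathbb R^2$ by (R1).

Put $V_1=\nabla f_1/\Theta_{11}$ and $\beta=\Theta_{12}/\Theta_{11}$, so that $V_1=Y_1+\beta Y_2$. Let $T_{y_1}\theta$ be the point with $f_1=y_1$ on the integral curve of $V_1$ through $\theta$, when it exists. Let $S_{y_2}\theta$ be the point with $f_2=y_2$ on the integral curve of $Y_2$ through $\theta$.

#### Step 1. These flows transport posteriors

**Lemma A.3.** *Suppose that $\theta'=T_{y_1}\theta$ and $\theta''=S_{y_2}\theta'$ exist. For large $w$, the flow (1) from $\theta$ with multiplicities $(w,1)$ converges, and its limit tends to $\theta''$ as $w\to\infty$.*

*Proof.* Put $\epsilon=1/w$ and $r_i=f_i-y_i$. After rescaling time, $\dot\theta=-r_1\nabla f_1-\epsilon r_2\nabla f_2$. Choose a compact flow box in $M_{12}$ that contains the arc from $\theta'$ to $\theta''$ in its interior. Give it coordinates $(r_1,r_2,\xi)$ with $Y_2\xi=0$ and with $\xi=0$ on the arc. Constants below depend only on the box.

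With $z=r_1+\epsilon\beta r_2$, we have
$$\dot r_1=-\Theta_{11}z,\qquad \dot r_2=-\Theta_{12}z-\epsilon(\Theta_{22}-\Theta_{12}^2/\Theta_{11})r_2,\qquad \dot\theta=\dot r_1Y_1+\dot r_2Y_2.$$
Inside the box, $|\dot\xi|\le C_0|z|$ and $|\dot\theta|\le C_0(|z|+\epsilon|r_2|)$. For small $\epsilon$ this gives, almost everywhere in time,
$$\frac{d|z|}{dt}\le-c_0|z|+C_0\epsilon^2|r_2|,\qquad \frac{d|r_2|}{dt}\le C_0|z|-c_0\epsilon|r_2|.$$

Fix a small $\eta>0$. The flow with $\epsilon=0$ converges to $\theta'$. So there is a time $t_0$ at which the flow is within $\eta$ of $\theta'$ for all small $\epsilon$. Integrate both inequalities from $t_0$ to any time before the flow leaves the box:
$$c_0\int|z|\le O(\eta+\epsilon)+C_0\epsilon^2\int|r_2|,\qquad c_0\epsilon\int|r_2|\le O(1)+C_0\int|z|.$$
Thus $\int|z|=O(\eta+\epsilon)$, uniformly in the final time. So $r_1$ and $\xi$ remain $O(\eta+\epsilon)$. The same holds for the distance of $r_2$ from the segment between $0$ and $r_2(\theta')$, because the second term of $\dot r_2$ points toward zero.

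The flow therefore never leaves the box. Both integrals are finite, so it converges to a point with $z=r_2=0$ and $\xi=O(\eta+\epsilon)$. Since $\eta$ is arbitrary, the lemma follows. ∎

Training on one example follows an integral curve of $V_1$, and $\pi_{y_1}$ is concentrated on $M_1\cap\{f_1=y_1\}$ for almost every $y_1$. Exactness thus says that $T_{y_1}\theta$ exists almost surely and has law $\pi_{y_1}$. By (R2), $S_{y_2}T_{y_1}\theta$ then exists almost surely. By Lemma A.3, it is an almost sure limit of variables that all have law $\pi_{y_1,y_2}$. Hence, for almost every $(y_1,y_2)$,
$$(T_{y_1})_*\pi=\pi_{y_1},\qquad (S_{y_2})_*\pi_{y_1}=\pi_{y_1,y_2}. \tag{7}$$

#### Step 2. The tangent kernel is determined by the outputs, up to a scalar

Let $p_1$ and $p_{12}$ be the densities of $f_1$ and $(f_1,f_2)$, and let $\operatorname{div}$ denote divergence with respect to $\pi$. Take a flow box with coordinates $(y_1,y_2,\xi)$ in which $f_i=y_i$ and $Y_2=\partial_{y_2}$. Let $\rho$ be the density of $\pi$ in these coordinates.

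The event that $S_{y_2}\theta$ lies in the box with $\xi\in B$ is the same for all $y_2$ in the range of the box. By (7), there are therefore measures $\mu_{y_1}$ with
$$\int_B\rho(y_1,y_2,\xi)\,d\xi=p_{12}(y_1,y_2)\,\mu_{y_1}(B)\quad\text{almost everywhere.}$$
So $p_{12}(y_1,y_2)/p_{12}(y_1,y_2')$ agrees almost everywhere with a smooth positive function. Exchanging the inputs, so does $p_{12}(y_1,y_2')/p_{12}(y_1',y_2')$. Fixing a typical $(y_1',y_2')$ shows that $p_{12}$ has a smooth positive version locally, and hence on $\mathbb R^2$ by (R1).

The display now says that $\rho/p_{12}$ does not depend on $y_2$. That is, $\operatorname{div}Y_2=\partial_2\log p_{12}$, and by symmetry $\operatorname{div}Y_1=\partial_1\log p_{12}$. The same argument with $T_{y_1}$ shows that $p_1$ is smooth and positive and that $\operatorname{div}V_1=(\log p_1)'$. Taking the divergence of $V_1=Y_1+\beta Y_2$ gives
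$$(\log p_1)'=\partial_1\log p_{12}+\beta\,\partial_2\log p_{12}+Y_2\beta. \tag{8}$$

In particular, $Y_2(p_{12}\beta)$ is a function of $(f_1,f_2)$. So for independent $\theta,\theta'\sim\pi_{y_1}$, the quantity
$$p_{12}(y_1,y_2)\,\big|\beta(S_{y_2}\theta)-\beta(S_{y_2}\theta')\big|$$
does not depend on $y_2$. Call its expectation $D(y_1)$. By (7), $D(y_1)\le2p_{12}(y_1,y_2)\,\mathbb E_{\pi_{y_1,y_2}}|\beta|$. By (R3), the right side is integrable over $y_2\in\mathbb R$ for almost every $y_1$. Hence $D=0$ almost everywhere, and $\beta$ is almost surely a function of $(f_1,f_2)$. By (∗) and continuity,
$$\Theta_{12}=\beta_{12}(f_1,f_2)\,\Theta_{11}\quad\text{on }M, \tag{9}$$
with $\beta_{12}$ analytic on $\mathbb R^2$.

We next find positive analytic functions $q_x$ on $\mathbb R$ and one function $\lambda$ on $M$ such that
$$\Theta(x,x)=\lambda\,q_x(f_x)\quad\text{for all }x. \tag{10}$$
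Each input $x_0$ has an open neighborhood $O$ such that $\Theta>0$ on $O\times O$ at some fixed parameter. For $x_1,x_2\in O$, analyticity gives $\Theta_{12}\ne0$ almost everywhere, and there $\Theta_{11}/\Theta_{22}=\beta_{21}/\beta_{12}$. By (∗), $\Theta_{11}/\Theta_{22}=F_{12}(f_1,f_2)$ with $F_{12}$ positive and analytic. By (R1), $F_{12}F_{23}=F_{13}$ on $\mathbb R^3$.

Set $q_x(y)=F_{xx_0}(y,0)$ for $x\in O\setminus\{x_0\}$, and $q_{x_0}(y_0)=F_{x_0x}(y_0,y)\,q_x(y)$. The last identity shows that $q_{x_0}$ does not depend on $(x,y)$ and that $F_{12}=q_1/q_2$. This proves (10) on $O$, with some function $\lambda_O$.

If two such neighborhoods overlap, they share two distinct inputs. The ratio of their functions $\lambda_O$ is then both a function of $f_1$ and a function of $f_2$, so it is constant. Connectedness of $\mathcal X$ gives (10).

Let $M_0=\{\lambda>0\}$. By (9) and (10), the cosine $\gamma=\Theta_{12}/\sqrt{\Theta_{11}\Theta_{22}}$ is an analytic function of $(f_1,f_2)$ on $M_0$. By (R1), this function satisfies $|\gamma|<1$ everywhere. Thus $M_1=M_{12}=M_0$ for all inputs.

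#### Step 3. The flows commute at the level of predictions

We claim that $[Y_1,Y_2]f_x=0$ for every $x$. This is clear for $x_1$ and $x_2$, so consider a third input. By (9),
$$Y_2=\frac{V_2-\beta_{21}V_1}{1-\beta_{12}\beta_{21}},\qquad V_if_3=\beta_{i3}(f_i,f_3),$$
and similarly for $Y_1$. So $(f_1,f_2,f_3)$ maps $Y_i$ to a smooth vector field $\bar Y_i=\partial_i+G_i\partial_3$ on $\mathbb R^3$.

Follow $Y_1$ and $Y_2$ around an axis-parallel rectangle of labels with a corner at $y$. For almost every rectangle, (7) shows that each side carries the posterior at one corner to the posterior at the next. The whole loop therefore preserves $\pi_y$.

The induced map on $f_3$ is obtained by solving scalar differential equations, so it is strictly increasing on its domain. It preserves the law of $f_3$ under $\pi_y$. For almost every $y$, this law has a strictly increasing distribution function, so the map is the identity. By continuity, the local flows of $\bar Y_1$ and $\bar Y_2$ commute. This proves the claim.

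#### Step 4. The tangent kernel is quadratic

From now on, gradients and inner products on $M_0$ refer to the metric $\lambda g$. Put
$$t_x=\int_0^{f_x}q_x(s)^{-1/2}\,ds,\qquad N_x=\nabla t_x.$$
By (10), $N_x$ is the unit vector in the direction of $\nabla f_x$. In particular, it is continuous in $x$. We regard $\gamma=\langle N_1,N_2\rangle$ as a function of $(t_1,t_2)$. Let $H_x$ be the Riemannian Hessian operator of $t_x$. It is symmetric, and $H_xN_x=0$ because $N_x$ has unit length.

Fix $\theta\in M_0$ and let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{N_x:x\in\mathcal X\}$. We have
$$H_1N_2+H_2N_1=\nabla\gamma=(\partial_1\gamma)N_1+(\partial_2\gamma)N_2,\qquad H_2N_1-H_1N_2=[N_1,N_2].$$
The fields $N_1,N_2$ are smooth combinations of $Y_1,Y_2$. So Step 3 gives $\Pi[N_1,N_2]\in\mathrm{span}(N_1,N_2)$, and hence $\Pi H_1N_2$ lies in this plane. It is also orthogonal to $N_1$. It follows that the nonzero vector $N_2-\gamma N_1$ is an eigenvector of $\Pi H_1\Pi$, *for every $x_2\ne x_1$*.

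Its eigenvalue is a Rayleigh quotient, so it is continuous in $x_2$. It takes finitely many values, and $\mathcal X\setminus\{x_1\}$ is connected. It is therefore a number $h_1(\theta)$ that does not depend on $x_2$. Projecting the formula for $\nabla\gamma$ now yields
$$\partial_1\gamma=h_2-\gamma h_1,\qquad \partial_2\gamma=h_1-\gamma h_2. \tag{11}$$

Thus $h_1=(\partial_2\gamma+\gamma\partial_1\gamma)/(1-\gamma^2)$ is an analytic function of $(t_1,t_2)$. It is equally a function of $(t_1,t_3)$, so by (R1) it is a function of $t_1$ alone. Equating mixed partial derivatives in (11) gives $h_1'+h_1^2=h_2'+h_2^2$. Hence $h_x'+h_x^2=c$ for one constant $c$ and all $x$.

Choose $\chi_x$ with $\chi_x'=\exp\int h_x$, and put $u_x=\chi_x(t_x)$. Then $\chi_x'''=c\chi_x'$, so $\chi_x''=c\chi_x+m_x$ for a constant $m_x$. Let $k_{12}=\langle\nabla u_1,\nabla u_2\rangle=\chi_1'\chi_2'\gamma$. By (11), $\partial k_{12}/\partial u_1=\chi_2''=cu_2+m_2$, and symmetrically for $u_2$. Therefore
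$$k_{12}=C_{12}+m_2u_1+m_1u_2+cu_1u_2 \tag{12}$$
for a constant $C_{12}$. The same form holds on the diagonal, since $k_{11}=(\chi_1')^2$ has derivative $2(cu_1+m_1)$ in $u_1$.

#### Step 5. Ranges and one-dimensional marginals

The range of $u_x$ is an open interval $J_x$. Call $x$ *exceptional* if $J_x\ne\mathbb R$, and *ordinary* otherwise.

Suppose that $J_2$ has a finite endpoint $e_2$. Along $V_1$ we have $du_2/du_1=k_{12}/k_{11}$. By (12), this differential equation is affine in $u_2$ and is defined on $J_1\times\mathbb R$. If $k_{12}(u_1,e_2)\ne0$ for some $u_1\in J_1$, then a solution crosses $e_2$ transversally. An open set of initial points then cannot reach an open set of labels, contrary to Step 1. So $k_{12}(\cdot,e_2)=0$, which means that
$$k_{x2}=(u_2-e_2)(cu_x+m_x)\quad\text{for all }x\ne x_2. \tag{13}$$

If both $x_2$ and $x_3$ were exceptional, then $\nabla u_2/(u_2-e_2)-\nabla u_3/(u_3-e_3)$ would be orthogonal to $N_x$ for all other $x$. By continuity it would be orthogonal to $N_2$ and $N_3$ too, and so it would vanish. This contradicts $|\gamma|<1$. Hence at most one input is exceptional, and the ordinary inputs form a connected set.

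For ordinary $x$, the polynomial $k_{xx}$ is positive on $\mathbb R$, so $c\ge0$.

- If $c=0$, positivity also gives $m_x=0$. By (13), an exceptional input $x_2$ would have $N_2$ orthogonal to all other $N_x$, which continuity forbids.
- If $c>0$, replace every $u_x$ by $u_x+m_x/c$. This makes all $m_x$ zero.

In both cases $k_{12}=C_{12}+cu_1u_2$. Rescale $u_x$ for each ordinary $x$ so that $C_{xx}=1$.

Take two ordinary inputs, and now let $p_1,p_{12}$ be the densities of $u_1$ and $(u_1,u_2)$. Passing from $f$ to $u$ changes neither level sets nor integral curves. So the derivation of (8) applies to $u$, with $\beta=k_{12}/k_{11}$. Writing $Z_i=k_{i1}\partial_1+k_{i2}\partial_2$, it gives
$$Z_i\log p_{12}=b_i(u_i),\qquad\text{where }\ b_i(u)=(1+cu^2)(\log p_i)'(u)-cu.$$
Direct calculation shows that $[Z_1,Z_2]=c(u_2Z_1-u_1Z_2)$. Applying this to $\log p_{12}$ gives
$$(C_{12}+cu_1u_2)(b_2'-b_1')=c\,(u_2b_1-u_1b_2). \tag{14}$$

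For $x_2$ near $x_1$ we have $C_{12}>0$. To see this, evaluate $k_{12}$ at a parameter with $u_1=0$ and use continuity of $N_x$. For such a pair, setting $u_2=0$ in (14) gives
$$b_1'(u_1)=b_2'(0)+2\ell u_1,\qquad \ell=\frac{c\,b_2(0)}{2C_{12}}.$$
If $c=0$, then $\ell=0$. If $c>0$, comparing coefficients of $u_1^2$ in (14) gives $-2c\ell u_2=c\ell u_2$, so $\ell=0$ and $b_2(0)=0$.

By symmetry, $b_1$ and $b_2$ are affine with the same slope, and they vanish at zero when $c>0$. By connectedness, all ordinary inputs share one slope, which we write as $-(\alpha+c)$. Integrability of $p_x$ forces $\alpha>c$. When $c=0$, we shift $u_x$ to make $b_x(0)=0$, which does not change $k$. We conclude that $u_x\sim p_{\alpha,c}$ for every ordinary $x$.

Finally, suppose that $c>0$ and that $x_2$ is exceptional. The identity $C_{x2}+cu_xe_2\equiv0$ gives $e_2=0$ and $k_{x2}=cu_xu_2$. In particular, $u_2$ has a constant sign. Take ordinary inputs $x^{(j)}\to x_2$. At each $\theta\in M_0$, continuity of $N_x$ gives $u_{x^{(j)}}u_2>0$ for large $j$. But each of these events has probability $1/2$, because $p_{\alpha,c}$ is symmetric. This is a contradiction.

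So every input is ordinary, and $u_x=\psi_x(f_x)$ for an increasing analytic diffeomorphism $\psi_x$ of $\mathbb R$.

#### Step 6. The joint law

Let $X$ be any finite set of inputs, let $U=u_X$, and let $x\in X$. The vector
$$R_x=\frac{U-C_{Xx}u_x}{\sqrt{1+cu_x^2}}$$
is constant along $\nabla u_x$. Indeed, differentiation along this field multiplies both the numerator and the denominator by $cu_x$. By the first identity in (7), $R_x$ is independent of $u_x$.

At fixed $R_x$, we have $(1+cu_x^2)\,\partial U/\partial u_x=C_{Xx}+cu_xU$. Integration by parts against $p_{\alpha,c}$ gives, for $\phi\in C_c^\infty(\mathbb R^X)$,
$$\mathbb E\big[(C_{Xx}+cu_xU)^\top\partial\phi(U)\big]=(\alpha-2c)\,\mathbb E[u_x\phi(U)].$$

Fix $d\in\mathbb R^X$, and put $W=d^\top U$ and $s=d^\top C_{XX}d$. Sum the identities with weights $d_x$. Take $\phi(U)=\zeta(W)\eta(U/j)$, where $\zeta\in C_c^\infty(\mathbb R)$ and $\eta$ is a smooth compactly supported cutoff equal to one near zero. The term containing the derivative of $\eta$ is
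$$\zeta(W)\,\frac{(C_{XX}d+cWU)^\top}{j}\,(\partial\eta)(U/j).$$
It is uniformly bounded and tends to zero pointwise as $j\to\infty$. Dominated convergence therefore gives the identity in Lemma A.2, with no moment assumption. So $W$ has the law of $\sqrt s\,W_0$ whenever $s\ge0$.

Suppose that $s<0$. Since $C_{xx}=1$, changing the coordinate $d_x$ makes the quadratic form vanish at two different values of $d_x$. Both resulting linear combinations of $U$ are zero almost surely. Their difference gives $u_x=0$, which is false. Hence $C$ is positive semidefinite.

By the Cramér–Wold theorem, $u\sim\mathrm{TP}(\nu,\kappa)$, where
$$(\nu,\kappa)=(\infty,\ C/\alpha)\ \text{ if }c=0,\qquad (\nu,\kappa)=\big(\alpha/c-1,\ C/(\alpha-c)\big)\ \text{ if }c>0.$$
In both cases $k$ is a positive constant times $\kappa+uu^\top/\nu$. Absorbing the constant into $\lambda$ gives (5) on $M_0$. Off $M_0$, both sides of (5) vanish.

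By (5), $\kappa$ has rank at most $P$. Choose a largest set $B$ of inputs with $\kappa_{BB}$ invertible. The variable $u_x-\kappa_{xB}\kappa_{BB}^{-1}u_B$ has scale zero, so it vanishes almost surely. By continuity,
$$u_x=\kappa_{xB}\kappa_{BB}^{-1}u_B\quad\text{on }M. \tag{15}$$
This proves the third assertion and the theorem. ∎

### A.4 Proofs of the Corollaries

*Proof of Corollary 3.4.* Apply (15) at a parameter that represents $sf$. Differentiate the resulting identity among the $\psi_x(sf_x)$ in $s$, and let $s\to0$. This shows that the functions $\ell_x=\psi_x'(0)f_x$ also satisfy $\ell_x=\kappa_{xB}\kappa_{BB}^{-1}\ell_B$.

Fix $\theta\in M_0$. We have $\nabla\ell_x=\omega_x\nabla u_x$ with $\omega_x=\psi_x'(0)/\psi_x'(f_x)$. By (5), the vectors $\nabla u_z$, $z\in B$, are independent. Define a linear map on their span by $\nabla u_z\mapsto\nabla\ell_z$. It sends $\nabla u_x$ to $\nabla\ell_x$ for every $x$, so $N_x$ is an eigenvector with eigenvalue $\omega_x$.

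As in Step 4, continuity and connectedness show that $\omega_x$ does not depend on $x$. Since $(f_1,f_2)$ takes every value in $\mathbb R^2$, each $\psi_x'$ is constant.

For the last assertion, $f_x$ is symmetric, so it is a centered Gaussian or $t$ variable. The characteristic function of a Gaussian scale mixture determines the Laplace transform of its mixing law. That law is therefore a point mass or inverse gamma. ∎

*Proof of Corollary 3.5.* The velocity in (1) is a combination of the $\nabla u_{x_k}$. By (5) and Lemma A.1, $\mathcal R(u)$ is conserved. The trained values of $u$ are therefore given by (3) with labels $\psi_{x_k}(y_k)$. Applying $\psi_x^{-1}$ gives the claim. ∎

### A.5 Proof of Theorem 3.6

We may center $f$. Write (6) as $\xi+\eta^\top y$ with random $\xi$ and $\eta$. It is square-integrable for almost every $y$, and those $y$ affinely span $\mathbb R^K$. So $\xi$ and $\eta$ are square-integrable. The conditional mean of $f(x)$ is thus affine in $y$, and its conditional variance is $\mathrm{Var}(\xi+\eta^\top y)$.

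Let $\mathcal L$ be the closed span of the process in $L^2$. Let $P_X$ be the projection onto the span $\mathcal L_X$ of $f_X$. Affine conditional means give $\mathbb E[U\mid f_X]=P_XU$ for all $U\in\mathcal L$.

Fix $Z=\sum_kd_kf(x_k)$. For $x\notin X$, put $e_x=f(x)-P_Xf(x)$, which is nonzero. Conditioning on $(f_X,f(x))$ and using $\mathbb E[e_x\mid f_X]=0$ gives
$$\mathbb E[Ue_xe^{iZ}]=\omega(x)\,\mathbb E[Ue_x]\quad(U\in\mathcal L),\qquad \omega(x)=\frac{\mathbb E[e_x^2e^{iZ}]}{\mathbb E[e_x^2]}.$$
Take $U=e_{x'}$ and exchange $x$ and $x'$. Since $\mathbb E[e_xe_{x'}]>0$ for nearby inputs, $\omega$ is locally constant. It is therefore constant on the connected set $\mathbb R^I\setminus X$.

Conditioning on $f_X$ also gives $\mathbb E[Ue^{iZ}]=\sum_kG_k\,\mathbb E[Uf(x_k)]$, where $G=\mathrm{Cov}(f_X)^{-1}\mathbb E[f_Xe^{iZ}]$ is continuous in $X$. Hold $U=e_x$ fixed, move $x_k$ by $\delta$ in the first coordinate, divide by $\delta$, and let $\delta\to0$. Both sides vanish at $\delta=0$, and the preceding display yields
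$$id_k\,\omega\,\mathbb E[e_x\,\partial f(x_k)]=G_k\,\mathbb E[e_x\,\partial f(x_k)].$$
Since $\partial f(x_k)\in\mathcal L\setminus\mathcal L_X$, the expectation is nonzero for some $x$. So $G_k=i\omega d_k$, that is, $\mathbb E[Ue^{iZ}]=i\omega\,\mathbb E[UZ]$.

The characteristic function $Z\mapsto\mathbb Ee^{iZ}$ thus has zero derivative in all directions orthogonal to $Z$. For $K\ge2$, it is therefore constant on spheres in $\mathcal L_X$. In particular, all finite linear combinations with unit variance have the same law.

Let $(W_1,W_2)$ be the Gram–Schmidt orthonormalization of $(f(x_1),f(x_2))$. Its law is rotation invariant. The conditional variance formula and the symmetry $W_1\mapsto-W_1$ give $\mathbb E[W_2^2\mid W_1]=s+cW_1^2$. Here $s$ and $c$ are positive multiples of $\mathrm{Var}\,\xi$ and $\mathrm{Var}\,\eta$. Differentiating $\mathbb E[W_2\zeta(W_1)]$ along rotations gives
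$$\mathbb E[W_2^2\zeta'(W_1)]=\mathbb E[W_1\zeta(W_1)].$$
Lemma A.2 with $\alpha=1+2c$ shows that $W_1$ is Gaussian or Student's $t$. By the Cramér–Wold theorem, so is the process. If $\Theta$ is a random multiple of a deterministic kernel, then $\eta$ is deterministic and $c=0$. ∎
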